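\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Lw}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Bootstrap Confidence Intervals for Possibly Degenerate $U$-Statistics of Mixing and Near Epoch Dependent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The plug-in block bootstrap is consistent for nondegenerate $U$-statistics and inconsistent for degenerate ones. For statistics such as the $\chi^2$-statistic, one does not know which case applies. We ask how wrong the resulting confidence intervals can be. We show that a centered percentile bound with nominal error probability $\gamma\le1/4$ has asymptotic error probability at most $e\gamma$. For the two-sided interval, the factor is $\cosh1=1.543\ldots$. The bounds hold uniformly over classes of near epoch dependent processes and of nondegenerate, nearly degenerate and degenerate kernels, which may be indefinite and of infinite rank. Both factors are best possible. An explicit enlargement of order $1/n$ restores the nominal level. In contrast, the basic bootstrap interval can miss with probability greater than $1/3$, however small $\gamma$ is.
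\end{abstract}

\noindent{\itshape keywords:} near epoch dependence, $U$-statistics, block bootstrap, degeneracy, percentile interval

\section{Introduction}

\subsection{Dependent Random Variables}

Confidence intervals for time series have to allow for dependence of unknown form. We use the notion of weak dependence under which Sharipov and Wendler \cite{sw} studied the block bootstrap.

\begin{definition}
Let $(\zeta_n)_{n\in\Z}$ be stationary and $\F_a^b=\sigma(\zeta_a,\ldots,\zeta_b)$. The strong mixing coefficients of $(\zeta_n)$ are
\[
\alpha(l)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\F_{-\infty}^0,\ B\in\F_l^\infty\}.
\]
Let $(Y_n)_{n\in\Z}$ take values in a separable Hilbert space and be jointly stationary with $(\zeta_n)$. It is called near epoch dependent on $(\zeta_n)$ with approximation constants $a_l\to0$ if
\[
E\|Y_0-E(Y_0\mid\F_{-l}^l)\|\le a_l,\qquad l\ge0.
\]
\end{definition}

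This covers strongly mixing sequences and many processes that are not mixing, see \cite{sw}. We will need the simplest of these.

\begin{example}\label{exdoub}
Let $\zeta_n$ be independent fair bits and $X_n=\sum_{j\ge0}2^{-j-1}\zeta_{n+j}$. Then $X_{n+1}=2X_n\bmod1$ a.s., and $(X_n)$ is near epoch dependent with $a_l=2^{-l}$.
\end{example}

\subsection{$U$-Statistics}

Let $(X_n)_{n\in\Z}$ be stationary and let $h:\R^2\to\R$ be symmetric and measurable. The statistic
\[
U_n=\frac2{n(n-1)}\sum_{1\le i<j\le n}h(X_i,X_j)
\]
estimates $\theta=Eh(X,X')$, where $X,X'$ are independent copies of $X_1$. The Hoeffding decomposition is
\[
h(x,y)=\theta+h_1(x)+h_1(y)+h_2(x,y),\qquad h_1(x)=Eh(x,X)-\theta.
\]
The kernel is degenerate if $h_1=0$. If $h_1$ is of order $n^{-1/2}$, then $h_1$ and $h_2$ both contribute to the limit distribution. Which case occurs depends on the unknown distribution of the data.

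\begin{example}\label{exchi}
For cells $D_0,\ldots,D_d$ with hypothetical probabilities $q_j>0$, the $\chi^2$-kernel is
\[
h(x,y)=\sum_{j=0}^d q_j^{-1}(1_{D_j}(x)-q_j)(1_{D_j}(y)-q_j).
\]
Here $\theta$ is the $\chi^2$-distance between the true and the hypothetical cell probabilities. The kernel is degenerate when the hypothesis is true, and nearly degenerate when it is nearly true.
\end{example}

We therefore want results that are uniform in the process and the kernel. We call such a pair a model.

\begin{definition}\label{defreg}
Fix $\delta,M,c>0$ and sequences $a_l,\alpha_l,\epsilon_d$ decreasing to $0$ with
\[
\sum_l\big(a_l^{\delta/(1+\delta)}+\alpha_l^{\delta/(2+\delta)}\big)<\infty.
\]
A class $\M$ of models is regular if, for some such choice, every model in $\M$ has a measurable map $\psi:\R\to\ell^2$, a vector $w\in\ell^2$ and a bounded self-adjoint operator $J$, with $(w,J)\ne(0,0)$, that satisfy the following conditions.
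\begin{enumerate}
\item $E\psi(X_1)=0$, $h_1(x)=\ip w{\psi(x)}$ and $h_2(x,y)=\ip{\psi(x)}{J\psi(y)}$ for all $x,y$.
\item $E\|\psi(X_1)\|^{2+\delta}\le M$, and $\sum_{j>d}E\psi_j(X_1)^2\le\epsilon_d$ for all $d$.
\item $Y_n=\psi(X_n)$ is near epoch dependent with constants $a_l$ on a process with $\alpha(l)\le\alpha_l$.
\item The long run covariance operator $\Gamma=\sum_{j\in\Z}E(Y_0\otimes Y_j)$ satisfies
\[
\|\Gamma^{1/2}w\|\ge c\|w\|,\qquad\|\Gamma^{1/2}J\Gamma^{1/2}\|\ge c\|J\|.
\]
\end{enumerate}
\end{definition}

There is no restriction on the relative size of $w$ and $J$, and either may be zero. Condition 4 only asks that a term which is present in the kernel does not vanish in the long run. If $\psi$ takes values in $\R^d$ and the eigenvalues of $\Gamma$ are bounded away from zero, it holds for all $w\in\R^d$ and all symmetric $d\times d$ matrices $J$. Under this assumption on the cell indicators, all hypotheses $(q_j)$ of Example \ref{exchi} can be treated at once.

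Condition 1 holds for each kernel $h(x,y)=\ip{\varphi(x)}{J\varphi(y)}$ with integrable $\varphi(X_1)$: take $\psi=\varphi-E\varphi(X_1)$ and $w=JE\varphi(X_1)$. This includes polynomial kernels, the Cram\'er--von Mises kernel and differences of continuous positive definite kernels. It also includes Gini's mean difference, because $|x-y|=|x|+|y|-2\ip{e_x}{e_y}$, where $e_x\in L^2(\R)$ is the indicator of the interval between $0$ and $x$. We do not treat kernels without such a representation.

\begin{example}\label{exM0}
Let $\M_0$ consist of the process of Example \ref{exdoub} with the kernels
\[
h(x,y)=(\psi(x)+t)(\psi(y)+t),\qquad\psi=2\cdot1_{[1/2,1]}-1,\quad0\le t<1.
\]
Up to a factor, these are $\chi^2$-kernels with two cells. The class is regular, with $w=t$ and $J=\Gamma=1$.
\end{example}

\subsection{Block Bootstrap}

The consistency of the bootstrap for nondegenerate $U$-statistics is due to Bickel and Freedman \cite{bf} for independent data, to Dehling and Wendler \cite{dw} under mixing, and to Sharipov and Wendler \cite{sw} under near epoch dependence. The $\chi^2$-statistic is a leading example in \cite{sw}, and Theorems 2.4 and 2.5 there do not list nondegeneracy as a hypothesis. Their conclusion in Kolmogorov distance needs it, however, since the plug-in bootstrap is inconsistent for degenerate kernels (Bretagnolle \cite{bret}).

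The usual response has been to change the procedure. Bootstrap methods for kernels that are known to be degenerate were given by Arcones and Gin\'e \cite{ag}, Leucht and Neumann \cite{ln}, and Dehling, Sharipov and Wendler \cite{dsw}. For smooth functions of a finite-dimensional parameter, Andrews and Mikusheva \cite{am} and Bei and Navjeevan \cite{bn} obtain uniformly valid inference from minimum distance tests. The latter also prove that no regular estimator exists near degeneracy. Menzel \cite{men} and Le Minh \cite{lm} study uniform inference for exchangeable arrays. For the ordinary bootstrap of $U$-statistics, the uniformity result of Romano and Shaikh \cite{rs} stays away from degeneracy. We know of no bound for its coverage error that is valid across degeneracy, even for independent data.

We use the nonoverlapping block bootstrap of Carlstein \cite{carl}. Throughout, the block length $p=p(n)$ satisfies $p\to\infty$ and $p/n\to0$. Let
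\[
k=\lfloor n/p\rfloor,\qquad N=kp,\qquad B_i=\{(i-1)p+1,\ldots,ip\},\quad i\le k.
\]
The sample $X_1^*,\ldots,X_N^*$ consists of $k$ blocks drawn with replacement, and $U_n^*$ is the $U$-statistic of this sample. We write $P^*$, $E^*$ and $\Lw^*$ for probability, expectation and law given the data. As in \cite{sw}, the bootstrap distribution is that of $U_n^*-E^*U_n^*$.

Under dependence, neighbouring observations give $U_n$ a bias of order $1/n$. This is the order of the fluctuations in the degenerate case. We therefore center the intervals at the average over pairs from different blocks,
\[
\hat\theta_n=\frac1{k(k-1)}\sum_{i\ne j}H_{ij},\qquad H_{ij}=\frac1{p^2}\sum_{r\in B_i}\sum_{s\in B_j}h(X_r,X_s).
\]
Let $\theta_n^-$ and $\theta_n^+$ be the lower $\gamma$- and $(1-\gamma)$-quantiles under $P^*$ of
\[
\theta_n^*=\hat\theta_n+U_n^*-E^*U_n^*.
\]
The \emph{percentile interval} is $[\theta_n^-,\theta_n^+]$, and the \emph{basic interval} is $[2\hat\theta_n-\theta_n^+,2\hat\theta_n-\theta_n^-]$. For a fixed nondegenerate model, both have asymptotic coverage $1-2\gamma$.

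We ask what remains of this guarantee when degeneracy cannot be excluded. First, we find the smallest factor by which the nominal error probability of the percentile interval must be multiplied, and we show that no such factor exists for the basic interval. Second, we remove the factor by a correction that needs neither a test for degeneracy nor another tuning parameter.

\section{Main Results}

We denote the standard normal density and distribution function by $\phi$ and $\Phi$. We put $\bP=1-\Phi$ and define $z$ by $\bP(z)=\gamma$. Constants $C$ may change from line to line, but do not depend on the model in $\M$.

\subsection{The Gaussian Limit}

Let $Z=(Z_j)$ and $Z'=(Z'_j)$ be independent sequences of independent standard normal variables. They stand for the sampling and the resampling noise. For $b,\lambda\in\ell^2$, not both zero, let
\[
W=\sum_j\Big(b_j(Z_j+Z_j')+\lambda_j\big((Z_j+Z_j')^2-2\big)\Big),\qquad\pi(s)=P(W>s\mid Z),
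\]
and put $\lambda_\pm=\sup_j\max(\pm\lambda_j,0)$. We will see that $W$ describes the limit of $\theta_n^*-\theta$. In the nondegenerate case $\lambda=0$, the variable $\pi(0)$ is uniform on $(0,1)$.

\begin{theorem}\label{thG}
For all such $b,\lambda$ and all $0<\gamma\le1/4$,
\begin{align}
P(\pi(0)\le\gamma)&\le e\gamma,\label{G1}\\
P(\pi(0)\le\gamma)\,P(\pi(0)\ge1-\gamma)&\le\gamma^2,\label{G2}\\
P(\pi(-2\lambda_+)\le\gamma)&\le\gamma.\label{G3}
\end{align}
\end{theorem}

\subsection{Bootstrap Intervals for $U$-Statistics}

\begin{theorem}\label{thmain}
Let $\M$ be a regular class and $0<\gamma\le1/4$. Then
\[
\limsup_{n\to\infty}\sup_\M P(\theta>\theta_n^+)\le e\gamma,\qquad
\limsup_{n\to\infty}\sup_\M P(\theta<\theta_n^-)\le e\gamma,
\]
and
\[
\limsup_{n\to\infty}\sup_\M P\big(\theta\notin[\theta_n^-,\theta_n^+]\big)\le2\gamma\cosh1.
\]
\end{theorem}

Thus the nominal 95\% interval has asymptotic coverage at least 92.2\%, and the nominal 99\% interval at least 98.4\%. The summability and block length conditions are those that \cite[Theorem 2.1]{sw} uses for the sample mean.

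\begin{theorem}\label{thsharp}
For the class $\M_0$ of Example \ref{exM0}, the following hold.
\begin{enumerate}
\item The factors in Theorem \ref{thmain} are best possible:
\begin{align*}
\lim_{\gamma\to0}\frac1\gamma\liminf_{n\to\infty}\sup_{\M_0}P(\theta>\theta_n^+)&=e,\\
\lim_{\gamma\to0}\frac1{2\gamma}\liminf_{n\to\infty}\sup_{\M_0}P\big(\theta\notin[\theta_n^-,\theta_n^+]\big)&=\cosh1.
\end{align*}
\item For every $0<\gamma\le1/4$, the basic interval satisfies
\[
\liminf_{n\to\infty}\sup_{\M_0}P(\theta>2\hat\theta_n-\theta_n^-)>\frac13.
\]
\end{enumerate}
\end{theorem}

Let $\tilde H$ be the doubly centered $k\times k$ matrix with entries $H_{ij}-H_{i\cdot}-H_{\cdot j}+H_{\cdot\cdot}$, where a dot denotes an average. With $\lambda_{\max}$ the largest eigenvalue, put
\[
\Delta_n^\pm=2k^{-2}\lambda_{\max}(\pm\tilde H)\ge0.
\]

\begin{theorem}\label{thcorr}
Let $\M$ be a regular class and $0<\gamma\le1/4$. Then
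\[
\limsup_{n\to\infty}\sup_\M P(\theta>\theta_n^++\Delta_n^+)\le\gamma,\qquad
\limsup_{n\to\infty}\sup_\M P(\theta<\theta_n^--\Delta_n^-)\le\gamma.
\]
For each model, $\Delta_n^\pm=O_P(1/n)$. For every such $\gamma$, the first inequality fails on $\M_0$ if $\Delta_n^+$ is replaced by $\kappa\Delta_n^+$ with $0\le\kappa<1$.
\end{theorem}

\begin{remark}
For a nondegenerate model, the interval has length of order $n^{-1/2}$, so the correction is negligible. That curvature shifts the coverage of the percentile method is well known from asymptotic expansions, see Efron and Tibshirani \cite{et}. The theorems above do not require the curvature to be small.
\end{remark}

\section{Preliminary results}

\subsection{Covariance Inequality, Central Limit Theorem and Isoperimetry}

We first state three known results.

\begin{lemma}[Dehling, Philipp \cite{dp}]\label{lemcov}
Let $\xi,\eta$ take values in a separable Hilbert space and be measurable with respect to $\F_{-\infty}^0$ and $\F_l^\infty$, respectively. Then
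\[
|E\ip\xi\eta-\ip{E\xi}{E\eta}|\le15\,\alpha(l)^{\delta/(2+\delta)}\|\xi\|_{2+\delta}\|\eta\|_{2+\delta}.
\]
\end{lemma}

\begin{lemma}[special case of Rio \cite{rio}]\label{lemclt}
Let $(\xi_{n,i})$ be a uniformly bounded array of centered real random variables with stationary rows. Assume that the strong mixing coefficients of all rows are bounded by one summable sequence. If $m_n\to\infty$ and the variance of $m_n^{-1/2}\sum_{i\le m_n}\xi_{n,i}$ tends to $\sigma^2\ge0$, then this sum converges in distribution to $\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{lemma}[Borell \cite{bor}, Sudakov, Tsirel'son \cite{st}]\label{lemiso}
If two Borel sets in $\R^d$ have standard Gaussian measures $\bP(s)$ and $\bP(t)$, $s,t\in\R$, and their distance is at least $r>0$, then $s+t\ge r$.
\end{lemma}

\subsection{Inequalities for Quadratic Polynomials}

In this subsection, $Z$ is standard normal in $\R^d$ and $Q(x)=Q(0)+\ip bx+\ip{Ax}x$ with $A$ symmetric. We reduce the dimension to one by a needle decomposition, an idea that goes back to Lov\'asz and Simonovits \cite{ls}. The next lemma is a Gaussian version of Theorem 12 of Eldan, Koehler and Zeitouni \cite{ekz}. Its proof is a discrete form of their stochastic localization argument.

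\begin{lemma}\label{lemneedle}
There are random vectors $m,v\in\R^d$ with $\|v\|\le1$ such that, for a standard normal $\xi$ independent of $(m,v)$, the vector $m+\xi v$ has the law of $Z$ and
\[
E[Q(m+\xi v)\mid m,v]=EQ(Z)\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
We may assume $d\ge2$. Fix $\epsilon\in(0,1)$ and start with $(m_0,\Sigma_0)=(0,I)$. If the second largest eigenvalue of $\Sigma_j$ is at least $\epsilon$, choose measurably a unit vector $u_j$ in the span of two leading eigenvectors that is orthogonal to $\nabla Q(m_j)$. Otherwise put $u_j=0$. With independent standard normal $\xi_j$, let
\[
m_{j+1}=m_j+\sqrt\epsilon\,\xi_ju_j,\qquad\Sigma_{j+1}=\Sigma_j-\epsilon u_ju_j^T.
\]
Then $0\le\Sigma_j\le I$. By induction, the mean of the random measure $\mathcal N(m_j,\Sigma_j)$ is $\mathcal N(0,I)$. Each move lowers the trace by $\epsilon$. So after at most $d/\epsilon$ moves we reach a pair $(m^\epsilon,\Sigma^\epsilon)$ in which $\Sigma^\epsilon$ has second eigenvalue less than $\epsilon$.

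By the choice of $u_j$, the sequence $Q(m_j)+\tr(A\Sigma_j)$ has the increments $\epsilon\ip{Au_j}{u_j}(\xi_j^2-1)$. It is a martingale starting at $EQ(Z)$, so
\[
E\big(Q(m^\epsilon)+\tr(A\Sigma^\epsilon)-EQ(Z)\big)^2\le2d\epsilon\|A\|^2.
\]
As $E\|m^\epsilon\|^2\le d$, the pairs converge in distribution along a sequence $\epsilon\to0$ to some $(m,\Sigma)$. Almost surely $\Sigma=vv^T$ with $\|v\|\le1$, and $Q(m)+\ip{Av}v=EQ(Z)$. Passing to the limit in characteristic functions shows that the mean of $\mathcal N(m,vv^T)$ is $\mathcal N(0,I)$.
\end{proof}

\begin{lemma}\label{lem1d}
For all $u\ge0$ and $R>0$,
\begin{align}
\bP(u+1/R)+\bP(R-u)&\ge e^{-1/2}\bP(u),\label{i1}\\
\bP(u-1/R)-\bP(R-u)&\le e^{1/2}\bP(u),\label{i2}\\
\bP(u-R)-\bP(u+1/R)&\ge\bP(u),\label{i3}\\
\bP(u+1/R)+\bP(u+R)&\le\bP(u).\label{i4}
\end{align}
\end{lemma}

\begin{proof}
Write $R=e^s$ and $x=e^{-2s}$.

The left side of \eqref{i1} has the $s$-derivative $e^{-s}\phi(u+e^{-s})-e^s\phi(e^s-u)$. Taking the logarithm of the ratio of the two terms, we see that this has the sign of $u_1(s)-u$, where
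\[
u_1(s)=\sinh s-\frac s{\cosh s},\qquad u_1'(s)=\frac{\sinh^2s}{\cosh s}+\frac{s\sinh s}{\cosh^2s}.
\]
Thus $u_1$ is an increasing bijection of $\R$, and the minimum $F_1(u)$ over $s$ is attained at $s=u_1^{-1}(u)\ge0$. At this point,
\[
\phi(e^s-u)=x\phi(u+e^{-s}),\qquad ue^{-s}+\frac x2=\frac12+\frac{x\log x}{1+x}.
\]
For $u>0$, it follows that
\[
F_1'(u)=-(1-x)\phi(u+e^{-s})=-e^{-1/2}\phi(u)(1-x)x^{-x/(1+x)}.
\]
Hence the derivative of $F_1-e^{-1/2}\bP$ has the sign of
\[
\log x-\frac{1+x}x\log(1-x).
\]
This expression increases in $x$ from $-\infty$ to $\infty$, while $x$ decreases from $1$ to $0$ as $u$ grows. So $F_1-e^{-1/2}\bP$ first increases and then decreases. Its limit at infinity is nonnegative, and its value at $0$ is $2\bP(1)-e^{-1/2}/2>0.317-0.304>0$. This proves \eqref{i1}.

For \eqref{i2}, we may assume $u>0$ by continuity. The left side equals $\Phi(e^s-u)+\Phi(e^{-s}-u)-1$, which is even in $s$. For $s>0$, its $s$-derivative has the sign of $u-u_2(s)$, where $u_2(s)=\cosh s-s/\sinh s$ is an increasing bijection of $(0,\infty)$. The maximum $F_2(u)$ is attained at $s=u_2^{-1}(u)$, where
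\[
\phi(e^s-u)=x\phi(u-e^{-s}),\qquad ue^{-s}-\frac x2=\frac12+\frac{x\log x}{1-x}\le\frac12-x.
\]
Therefore
\[
-F_2'(u)=(1+x)\phi(u-e^{-s})\le e^{1/2}(1+x)e^{-x}\phi(u)\le e^{1/2}\phi(u).
\]
Since $F_2(u)\le\bP(u-1)\to0$, integration from $u$ to infinity gives \eqref{i2}.

Finally, $\bP$ is log-concave. So for $t>0$, the ratio $\bP(u-t)/\bP(u)$ increases in $u$, and $\bP(u+t)/\bP(u)$ decreases. It is thus enough to prove \eqref{i3} and \eqref{i4} for $u=0$, where both state that $\bP(R)+\bP(1/R)\le1/2$. By the first part of the proof, this sum increases with $|s|$, and its limit is $1/2$.
\end{proof}

Each of the first two inequalities below will contribute a factor $e^{1/2}$ to Theorem \ref{thG}. For earlier dimension-free extremal results on nonnegative quadratic forms, see Sz\'ekely and Bakirov \cite{sb}.

\begin{lemma}\label{lemquad}
Assume that $Q\not\equiv0$ and $EQ(Z)\ge0$. Then for all $y\in\R^d$ and $u\ge0$,
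\begin{align}
P(Q(Z+y)>0)&\ge e^{-1/2}\bP(\|y\|),\label{q1}\\
P\Big(\max_{\|x-Z\|\le u}Q(x)\le0\Big)&\le e^{1/2}\bP(u),\label{q2}\\
P\big(Q(Z)\ge-\max(\lambda_{\max}(A),0)\big)&\ge1/2.\label{q3}
\end{align}
\end{lemma}

\begin{proof}
First let $d=1$. The claims are trivial for a positive constant. Otherwise we may subtract the mean, so that $Q(t)=A(t^2-1)+bt$. By reflection, we may take $y\ge0$. There are three cases.
\begin{itemize}
\item If $A=0$, then $\{Q>0\}$ is a half-line starting at $0$, and all claims are clear.
\item If $A>0$, the roots have product $-1$, so $\{Q\le0\}=[-1/R,R]$ for some $R>0$. Then \eqref{q1} and \eqref{q2} follow from \eqref{i1} and \eqref{i2}. Moreover, $Q(t)\ge-A$ whenever $bt\ge0$, which gives \eqref{q3}.
\item If $A<0$, then $\{Q>0\}=(-1/R,R)$. Now \eqref{q1} and \eqref{q2} follow from \eqref{i3} and \eqref{i4}, and \eqref{q3} is \eqref{i3} with $u=0$.
\end{itemize}

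For general $d$, take $(m,v)$ from Lemma \ref{lemneedle} and put $\tilde Q(t)=Q(m+tv)$. Almost surely, $\tilde Q$ has nonnegative Gaussian mean. It is a.s.\ not identically zero, because $P(Q(Z)=0)=0$. Its coefficient of $t^2$ is $\ip{Av}v\le\max(\lambda_{\max}(A),0)$. Also, the ball of radius $u$ around $m+\xi v$ contains all points $m+tv$ with $|t-\xi|\le u$. Hence \eqref{q2} and \eqref{q3} follow by conditioning on $(m,v)$.

For \eqref{q1}, we change the measure, first in $\R^d$ and then on each needle:
\begin{align*}
P(Q(Z+y)>0)&=E\big[1_{\{Q(Z)>0\}}e^{\ip yZ-\|y\|^2/2}\big]\\
&=E\big[\omega\,P\big(\tilde Q(\xi+\ip yv)>0\mid m,v\big)\big].
\end{align*}
Here $\omega=\exp(\ip ym+\ip yv^2/2-\|y\|^2/2)$ has mean one. Since $|\ip yv|\le\|y\|$, the conditional probability is at least $e^{-1/2}\bP(\|y\|)$.
\end{proof}

\subsection{General Propositions for the Bootstrap in Regular Classes}

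Let $\M$ be regular. Interpolation between $L^1$ and $L^{2+\delta}$ gives
\[
\|Y_0-E(Y_0\mid\F_{-l}^l)\|_{(2+\delta)/(1+\delta)}\le Ca_l^{\delta/(1+\delta)}.
\]
Approximate $Y_0$ and $Y_j$ in this way with $l=\lfloor|j|/3\rfloor$. H\"older's inequality and Lemma \ref{lemcov} then yield a summable sequence $(c_j)_{j\in\Z}$, depending only on the constants of Definition \ref{defreg}, such that
\begin{equation}\label{cov}
|E\ip{Y_0}{LY_j}|\le c_j\quad\text{for all operators $L$ with }\|L\|\le1.
\end{equation}
So the series for $\Gamma$ converges in trace norm. Moreover, $\tr\Gamma\le C$ and $\sum_{i>d}\Gamma_{ii}\le\sum_j\min(c_j,\epsilon_d)\to0$. Hence the operators $\Gamma$ of the models in $\M$ are relatively compact in trace norm.

Put
\[
S_i=p^{-1/2}\sum_{j\in B_i}Y_j,\qquad G_n=k^{-1/2}\sum_{i=1}^kS_i,\qquad G_n^*=k^{-1/2}\sum_{i=1}^k(S_i^*-\bar S),
\]
where $\bar S$ is the mean of the $S_i$ and the $S_i^*$ are the resampled block sums. Let $\hat\Gamma_n$ be the covariance operator of the empirical law $\nu_n$ of $S_1,\ldots,S_k$. We write $d_2$ for the Mallows ($L^2$-Wasserstein) distance. Convergence in $d_2$ is equivalent to weak convergence together with convergence of second moments \cite[Section 8]{bf}.

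For a fixed process, results like the next one are in \cite{dsw}. We need a uniform version.

\begin{proposition}\label{propH}
Uniformly over $\M$, we have $d_2(\Lw(G_n),\mathcal N(0,\Gamma))\to0$ and
\[
d_2(\Lw^*(G_n^*),\mathcal N(0,\Gamma))+\tr|\hat\Gamma_n-\Gamma|\to0\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Couple each $S_i^*$ optimally with an $\mathcal N(0,\Gamma)$-vector, independently for different $i$. After centering and summing, this gives
\[
d_2(\Lw^*(G_n^*),\mathcal N(0,\Gamma))\le d_2(\nu_n,\mathcal N(0,\Gamma)).
\]
Also, $\tr|E(\xi\otimes\xi)-E(\eta\otimes\eta)|\le\|\xi-\eta\|_2(\|\xi\|_2+\|\eta\|_2)$ for any random vectors $\xi,\eta$. So it suffices to show that $\Lw(G_n)$ and $\nu_n$ approach $\mathcal N(0,\Gamma)$ in $d_2$.

Let $\tau_d$ be the nearest point projection onto the ball of radius $d$ in the span of the first $d$ coordinates. Let $Y_i^{(d)}$ be $\tau_d(E(Y_i\mid\F_{i-d}^{i+d}))$ minus its mean. Conditions 2 and 3 imply that $\|Y_0-Y_0^{(d)}\|_2\to0$ uniformly over $\M$. As $\tau_d$ is a contraction, the sequence $(Y_i-Y_i^{(d)})$ has approximation constants $3a_l$ and uniformly bounded $(2+\delta)$-moments. Applying \eqref{cov} to this sequence, we get for all $m$
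\[
E\Big\|m^{-1/2}\sum_{i=1}^m(Y_i-Y_i^{(d)})\Big\|^2\le\sum_j\min\big(Cc_j,\|Y_0-Y_0^{(d)}\|_2^2\big)\le\eta_d,
\]
where $\eta_d\to0$ does not depend on the model. Replacing $Y$ by $Y^{(d)}$ therefore changes each of $\Lw(G_n)$, $\nu_n$ and $\mathcal N(0,\Gamma)$ by at most $\eta_d$ in expected squared $d_2$-distance. For the Gaussian laws, use the coupling given by the joint long run covariance of $Y$ and $Y^{(d)}$.

It remains to treat $Y^{(d)}$ for fixed $d$, along an arbitrary sequence of models. These variables are bounded, lie in $\R^d$, and have mixing coefficients at most $\alpha_{l-2d}$ for $l>2d$. Along a subsequence, their long run covariance matrices converge. By Lemma \ref{lemclt}, the Cram\'er--Wold device and the uniform summability of the covariances, the laws of the corresponding $G_n$ and $S_1$ converge in $d_2$ to the Gaussian limit. In particular, $\|S_1\|^2$ is uniformly integrable.

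For bounded continuous $g$, Lemma \ref{lemcov} shows that $k^{-1}\sum_ig(S_i)$ has variance $O(1/k)$. So it converges in probability to the Gaussian integral of $g$. By truncation, this extends to $g(x)=\|x\|^2$. Hence $\nu_n$ converges in $d_2$ in probability.
\end{proof}

Let $T=E(W\mid Z)=\sum_j(b_jZ_j+\lambda_j(Z_j^2-1))$. We give the space of laws on $\R$ the topology of weak convergence.

\begin{proposition}\label{proplim}
Take any sequence of sample sizes $n\to\infty$ and one model from $\M$ for each of them. Along a subsequence, there are $r_n>0$ and $(b,\lambda)\ne(0,0)$ such that
\[
\Big(r_n(\hat\theta_n-\theta),\ \Lw^*\big(r_n(\theta_n^*-\theta)\big),\ r_n\Delta_n^+,\ r_n\Delta_n^-\Big)
\to\big(T,\ \Lw(W\mid Z),\ 2\lambda_+,\ 2\lambda_-\big)
\]
in distribution. For the models in $\M_0$ with $t=\mu/\sqrt N$, $\mu\ge0$, this holds along the whole sequence with $r_n=N$, $b=(2\mu,0,\ldots)$ and $\lambda=(1,0,\ldots)$.
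\end{proposition}

\begin{proof}
Let $w_n,J_n,\Gamma_n$ belong to the $n$th model. Put
\[
s_n=2\sqrt N\|w_n\|+\|J_n\|,\quad r_n=\frac N{s_n},\quad v_n=\frac{2\sqrt Nw_n}{s_n},\quad K_n=\frac{J_n}{s_n}.
\]
We have $H_{ij}=\theta+p^{-1/2}\ip{w_n}{S_i+S_j}+p^{-1}\ip{S_i}{J_nS_j}$. Averaging over $i\ne j$ gives
\begin{equation}\label{exp1}
r_n(\hat\theta_n-\theta)=\ip{v_n}{G_n}+\ip{G_n}{K_nG_n}-\frac k{k-1}\tr(K_n\hat\Gamma_n).
\end{equation}
Similarly, as $N^{-1/2}\sum_{j\le N}\psi(X_j^*)=G_n+G_n^*$,
\begin{multline}\label{exp2}
r_n(U_n^*-E^*U_n^*)=\ip{v_n}{G_n^*}\\
+\frac N{N-1}\Big(2\ip{G_n}{K_nG_n^*}+\ip{G_n^*}{K_nG_n^*}-\tr(K_n\hat\Gamma_n)-\rho_n^*\Big).
\end{multline}
Here $\rho_n^*$ is $N^{-1}\sum_{j\le N}\ip{\psi(X_j^*)}{K_n\psi(X_j^*)}$ minus its bootstrap mean. Given the data, it is an average of $k$ independent centered variables. With $q=\min(2,1+\delta/2)$, the inequality $E|\sum\xi_i|^q\le2\sum E|\xi_i|^q$ for such variables \cite{vbe} gives $EE^*|\rho_n^*|^q\le Ck^{1-q}\to0$.

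Next, $\tilde H_{ij}=p^{-1}\ip{S_i-\bar S}{J_n(S_j-\bar S)}$. The nonzero eigenvalues of $\tilde H$ are therefore those of $(k/p)\hat\Gamma_n^{1/2}J_n\hat\Gamma_n^{1/2}$, and
\begin{equation}\label{exp3}
r_n\Delta_n^\pm=2\lambda_{\max}\big(\pm\hat\Gamma_n^{1/2}K_n\hat\Gamma_n^{1/2}\big).
\end{equation}

Note that $\|v_n\|+\|K_n\|=1$. Choose a subsequence along which $\Gamma_n\to\Gamma$ in trace norm, $v_n\to v$ weakly, and $K_n\to K$ in the weak operator topology. Then $\ip{v_n}{x_n}\to\ip vx$ and $\ip{x_n}{K_ny_n}\to\ip x{Ky}$ whenever $x_n\to x$ and $y_n\to y$ in norm. Since $\Gamma^{1/2}$ is compact,
\[
\Gamma_n^{1/2}v_n\to b:=\Gamma^{1/2}v,\qquad\Gamma_n^{1/2}K_n\Gamma_n^{1/2}\to A:=\Gamma^{1/2}K\Gamma^{1/2}
\]
in norm. Condition 4 gives $\|b\|+\|A\|\ge c$.

By Proposition \ref{propH}, the following hold in probability: $\hat\Gamma_n^{1/2}K_n\hat\Gamma_n^{1/2}\to A$ in norm, $\tr(K_n\hat\Gamma_n)\to\tr A$, and $\Lw^*(G_n^*)\to\mathcal N(0,\Gamma)$. Moreover, $G_n\to\mathcal N(0,\Gamma)$ in distribution. Let $G,G'$ be independent with this law. We apply the extended continuous mapping theorem to \eqref{exp1} and to the conditional law of the sum of \eqref{exp1} and \eqref{exp2}. Their joint limit is
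\[
\ip vG+\ip G{KG}-\tr A,\qquad
\Lw\big(\ip v{G+G'}+\ip{G+G'}{K(G+G')}-2\tr A\bigm|G\big).
\]
Take an orthonormal eigenbasis $(e_j)$ of $A$ with eigenvalues $\lambda_j$, and put $b_j=\ip b{e_j}$. With $G=\sum_jZ_j\Gamma^{1/2}e_j$ and $G'=\sum_jZ_j'\Gamma^{1/2}e_j$, the two limits become $T$ and $\Lw(W\mid Z)$, and \eqref{exp3} tends to $2\lambda_\pm$.

For $\M_0$, use the same formulas with $s_n=1$, so that $v_n=2\mu$ and $K_n=\Gamma_n=1$.
\end{proof}

\section{Proofs of the theorems}

\subsection{The Gaussian Limit}

\begin{proof}[Proof of Theorem \ref{thG}]
First assume that only the first $d$ coordinates of $b$ and $\lambda$ can be nonzero. In this case we prove the claims for all $\gamma<0.3$. For $x\in\R^d$, let
\[
f(x)=\ip bx+\sum_{j\le d}\lambda_j(x_j^2-2),\qquad g(x)=Ef(x+Z'),\qquad\pi_s(x)=P(f(x+Z')>s).
\]
Then $\pi(s)=\pi_s(Z)$. Both $f$ and $g$ are nonconstant, they have the same quadratic part, and $Eg(Z)=0$.

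\emph{Proof of \eqref{G1}.} Since $e^{1/2}\gamma<1/2$, we can choose $u\ge0$ with $\bP(u)>e^{1/2}\gamma$. Suppose that $g(x')\ge0$ for some $x'$ with $\|x-x'\|\le u$. Inequality \eqref{q1} for $Q=f(x'+\cdot)$ and $y=x-x'$ gives
\[
\pi_0(x)\ge e^{-1/2}\bP(u)>\gamma.
\]
So $\pi_0(x)\le\gamma$ forces $g$ to be negative on the whole ball of radius $u$ around $x$. By \eqref{q2} for $Q=g$,
\[
P(\pi(0)\le\gamma)\le P\Big(\max_{\|x'-Z\|\le u}g(x')\le0\Big)\le e^{1/2}\bP(u).
\]
Letting $\bP(u)$ decrease to $e^{1/2}\gamma$ proves \eqref{G1}.

\emph{Proof of \eqref{G2}.} The Neyman--Pearson lemma for $\mathcal N(x,I)$ against $\mathcal N(x',I)$ shows that
\begin{equation}\label{NP}
\pi_s(x)\le\gamma\quad\Longrightarrow\quad\pi_s(x')\le\Phi(\|x-x'\|-z).
\end{equation}
Hence the sets $\{\pi_0\le\gamma\}$ and $\{\pi_0\ge1-\gamma\}$ have distance at least $2z$. We may assume that both have positive measure, say $\bP(t_1)$ and $\bP(t_2)$. Lemma \ref{lemiso} gives $t_1+t_2\ge2z$. By log-concavity,
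\[
\bP(t_1)\bP(t_2)\le\bP\big((t_1+t_2)/2\big)^2\le\gamma^2.
\]

\emph{Proof of \eqref{G3}.} By \eqref{q3} for $Q=g$, the set $D=\{g\ge-\lambda_+\}$ has measure at least $1/2$. For $x'\in D$, inequality \eqref{q3} for $Q=f(x'+\cdot)+\lambda_+$ gives $\pi_{-2\lambda_+}(x')\ge1/2$, as $f(x'+Z')$ has no atoms. By \eqref{NP}, the set $\{\pi_{-2\lambda_+}\le\gamma\}$ has distance at least $z$ from $D$. By Lemma \ref{lemiso}, its measure is at most $\gamma$.

For general $b,\lambda$, let $W_d$ be the sum of the first $d$ terms of $W$. Then $W_d\to W$ in $L^2$. Given $Z$, the terms of $W$ are independent, and one of them is a nonconstant polynomial of a normal variable. So $\Lw(W\mid Z)$ has no atoms, and $P(W_d>s\mid Z)\to\pi(s)$ in $L^1$ for every $s$. Truncation does not increase $\lambda_+$. Now apply the finite-dimensional result at a level $\gamma'\in(\gamma,0.3)$, let $d\to\infty$, and then let $\gamma'\downarrow\gamma$.
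\end{proof}

\subsection{Bootstrap Intervals for $U$-Statistics}

Consider a sequence along which Proposition \ref{proplim} holds, and let $\kappa\ge0$. By the definition of the quantiles,
\begin{gather*}
\{P^*(\theta_n^*\ge x)<\gamma\}\subset\{x>\theta_n^+\}\subset\{P^*(\theta_n^*>x)\le\gamma\},\\
\{x<\theta_n^-\}=\{P^*(\theta_n^*>x)>1-\gamma\}.
\end{gather*}
The maps $(\nu,s)\mapsto\nu((s,\infty))$ and $(\nu,s)\mapsto\nu([s,\infty))$ are continuous wherever $\nu$ has no atoms. So by the portmanteau theorem, all limit points of $P(\theta>\theta_n^++\kappa\Delta_n^+)$ lie in
\begin{equation}\label{up}
\big[P(\pi(-2\kappa\lambda_+)<\gamma),\ P(\pi(-2\kappa\lambda_+)\le\gamma)\big],
\end{equation}
and all limit points of $P(\theta<\theta_n^--\kappa\Delta_n^-)$ lie in
\begin{equation}\label{low}
\big[P(\pi(2\kappa\lambda_-)>1-\gamma),\ P(\pi(2\kappa\lambda_-)\ge1-\gamma)\big].
\end{equation}

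\begin{proof}[Proof of Theorem \ref{thmain}]
For each of the three claims, choose sample sizes and models along which the error probability tends to the upper limit in question. Pass to a subsequence as in Proposition \ref{proplim}, and put
\[
x=P(\pi(0)\le\gamma)/\gamma,\qquad y=P(\pi(0)\ge1-\gamma)/\gamma.
\]
Inequality \eqref{G1}, applied to $W$ and to $-W$, gives $x,y\le e$. Inequality \eqref{G2} gives $xy\le1$. If $\max(x,y)\le1$, then $x+y\le2$. Otherwise $x+y\le e+e^{-1}$, because $t+1/t$ increases on $[1,e]$. The theorem follows from \eqref{up} and \eqref{low} with $\kappa=0$.
\end{proof}

For the lower bounds, we use the models in $\M_0$ with $t=\mu/\sqrt N$. With $V=\mu+Z_1$, their limit is
\[
T=V^2-\mu^2-1,\qquad W=(V+Z_1')^2-\mu^2-2,\qquad\lambda_+=1.
\]
For $0\le\kappa<1$, we thus have
\begin{equation}\label{rank1}
\pi(-2\kappa)=\bP(r-|V|)+\bP(r+|V|),\qquad r=\sqrt{\mu^2+2-2\kappa},
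\end{equation}
which increases with $|V|$.

\begin{proof}[Proof of Theorem \ref{thsharp}]
1. Let $\gamma\to0$, so that $z\to\infty$. We use that $\bP(z+s)\le e^{-zs}\gamma$ for $s\ge0$, and that $\bP(z+s/z)/\gamma\to e^{-s}$ locally uniformly in $s$. Take $\kappa=0$ and choose $\mu$ such that $r=z+1$. Then $\mu=z+1-1/z+O(z^{-2})$.

Put $y=1-z^{-2}$. For $|V|\le y$ and large $z$, \eqref{rank1} gives
\[
\pi(0)\le\bP(z+z^{-2})+\bP(z+1)\le\gamma(e^{-1/z}+e^{-z})<\gamma.
\]
Hence
\[
P(\pi(0)<\gamma)\ge\bP(\mu-y)-\bP(\mu+y)=(e+o(1))\gamma.
\]
For $V\ge r+z$, we have $\pi(0)>1-\gamma$, so
\[
P(\pi(0)>1-\gamma)\ge\bP(z+r-\mu)=(e^{-1}+o(1))\gamma.
\]
By \eqref{up} and \eqref{low}, these are asymptotic lower bounds for the two disjoint error events, along the same sequence of models. Theorem \ref{thmain} gives the matching upper bounds.

2. The event $\theta>2\hat\theta_n-\theta_n^-$ occurs if and only if $P^*(\theta_n^*-\theta\le2(\hat\theta_n-\theta))<\gamma$. By Proposition \ref{proplim}, this bootstrap probability converges in distribution to $P(W\le2T\mid Z)$. Take $\mu=1$. Then $W\ge-3$, while $2T=2V^2-4<-3$ for $V^2<1/2$. So the lower limit of the error probability is at least
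\[
P(V^2<1/2)=\bP(1-2^{-1/2})-\bP(1+2^{-1/2})>0.384-0.044>1/3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thcorr}]
Choose subsequences as in the proof of Theorem \ref{thmain}. The two bounds follow from \eqref{up} and \eqref{low} with $\kappa=1$, and from \eqref{G3} applied to $W$ and $-W$. By \eqref{exp3}, $\Delta_n^\pm\le2\|J\|\tr(\hat\Gamma_n)/N=O_P(1/n)$.

Now fix $\gamma$ and $\kappa<1$, and let $\mu\to\infty$ in \eqref{rank1}. Put $\eta=(r-\mu)/2$ and $y=\mu+\eta-z$. Then $\eta\sim(1-\kappa)/(2\mu)$, so $\bP(\mu)=o(\eta)$. For large $\mu$ and $|V|\le y$, we get
\[
\pi(-2\kappa)\le\bP(z+\eta)+\bP(\mu)<\gamma.
\]
On the other hand, $P(|V|\le y)\ge\bP(z-\eta)-\bP(\mu)>\gamma$. By \eqref{up}, the error probability with the correction $\kappa\Delta_n^+$ has lower limit greater than $\gamma$.
\end{proof}

\begin{remark}
The factor $e$ is approached as $\gamma\to0$. We do not determine the exact worst case at a fixed level, but the proof comes close to it. Keeping the functions $F_1,F_2$ from the proof of Lemma \ref{lem1d} replaces $e\gamma$ by $F_2(F_1^{-1}(\gamma))$. For $\gamma=0.025$, a numerical evaluation of this bound gives $0.058$. Formula \eqref{rank1} with $\mu=2.24$ gives the same error probability to three decimals.
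\end{remark}

\end{document}
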